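# A sharp pinning threshold for walls between associative memories in a planar neural field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competition between two memories is analysed in a two-dimensional Hebbian neural field with Gaussian connectivity and tanh response. The field stores a fixed number of random binary patterns, each with $N$ independent signs per unit area. It is proved that, as $N\to\infty$, walls between the two memories obey a law of static friction with sharp threshold $f_*N^{-2/3}$, where $f_*\in(0,\infty)$ is given by a variational formula. A circular domain with radius of order $N^{2/3}$ stays in place forever if the net force from storage strength and curvature is below this threshold. Above it, the domain takes over or disappears. For equally strong memories the critical radius is $N^{2/3}/f_*$. The results hold with high probability on tori of polynomial size, for any fixed coupling above the pattern-forming instability. When more than two patterns are stored, the coupling must also lie below an explicit bound.

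---

A network with short-range connections can recall different memories in different places [1–4]. What happens at the borders decides how it functions. If they move, a wrongly recalled patch is repaired and the best stored memory wins. If they stay, the network can keep memories active side by side.

Houben [1] derived amplitude equations for such networks and pointed to both behaviours: domains of equally strong memories coexist, and a stronger memory invades a weaker one. In the plane, however, averaging over the patterns leaves walls that move by curvature [5], with a bias set by the difference in strength. An island of an equally strong memory then collapses, and any advantage moves a flat wall. Averaged equations cannot tell whether the actual network can keep an island, how large the island must be, or how much stronger a memory must be to invade.

In this letter these three questions are answered for the full dynamics and for all times. Local fluctuations in the overlap of the two patterns exert a random force on the wall. Over a length $\ell$ this force averages to order $(N\ell)^{-1/2}$, while bending the wall by its own width costs a force $\ell^{-2}$. The two balance at $\ell=N^{1/3}$, where both are $N^{-2/3}$.

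That estimate is the collective pinning heuristic of Larkin and Ovchinnikov [6,7]. For the elastic line that appears below, Fyodorov, Le Doussal, Rosso and Texier obtained an upper bound on the threshold by counting equilibria [8]. Rigorous work on model interfaces includes pinning at small force [9,10], depinning at large force [11,12], finite-size criteria for lattice models [13], and the order of the threshold for dilute obstacles [14]. Domains in neural networks were studied by Noest [3], and the influence of the patterns on equilibrium profiles was established in one dimension by Bovier, Gayrard and Picco [4]. The present contribution is to derive the elastic line from the network, to prove the exponent $2/3$, and to prove that pinning and depinning occur at the same constant.

Let $\Omega$ be a square torus of side $L$, with $N\le L\le N^K$ for a fixed $K$, tiled by square cells of area $1/N$. The patterns $\mu_1,\dots,\mu_M$ take independent uniform values $\pm1$ on the cells, and $M\ge2$ is fixed. Let $\Phi$ be the standard Gaussian density, periodised, and let $g=\gamma\tanh$. The field equation of [1], with linear decay and storage strengths $\lambda_k$, is

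$$
\partial_tu=-u+\sum_{k=1}^M\lambda_k\,\mu_k\,\Phi*\big(\mu_k\,g(u)\big). \tag{1}
$$

Here $\lambda_1=1+hN^{-2/3}$, $\lambda_2=1-hN^{-2/3}$ with $h\in\mathbb R$ fixed, and $\lambda_k=1$ otherwise. Equation (1) is solved exactly by $u=\mu\cdot A=\sum_k\mu_kA_k$, where

$$
\partial_tA_k=-A_k+\lambda_k\,\Phi*\big(\mu_k\,g(\mu\cdot A)\big). \tag{2}
$$

Fix $\gamma>1$, let $a>0$ solve $g(a)=a$, and put $\chi=g'(a)<1$. It is assumed that

$$
M=2\qquad\text{or}\qquad\gamma+\chi<2. \tag{3}
$$

The second condition holds for $1<\gamma\le1.7$, which includes the neighbourhood of the instability considered in [1].

For a measurable set $D\subset\Omega$, the field starts with memory 1 on $D$ and memory 2 elsewhere:

$$
A_1(0)=a\,\Phi*\mathbf 1_D,\qquad A_2(0)=a\,\Phi*\mathbf 1_{D^c},\qquad A_k(0)=0\quad(k\ge3).
$$

Memory $k$ is *displayed* at a point if $|A-ae_k|\le N^{-1/3}$ there, with $e_k$ the $k$-th coordinate vector. A *round set of curvature $\kappa$* is a disk of radius $N^{2/3}/\kappa$ if $\kappa>0$, and the complement of a disk of radius $N^{2/3}/|\kappa|$ if $\kappa<0$.

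**Theorem.** *Assume (3). There are constants $b,f_*\in(0,\infty)$, depending only on $\gamma$ and given by (7) and (14), with the following property. Fix $h$ and $\kappa\ne0$. With probability tending to one as $N\to\infty$, for every round set $B$ of curvature $\kappa$ and every $D\supset B$:*

1. *If $bh-\kappa>-f_*$, memory 1 is displayed at all times at every point of $B$ farther than $\log^5N$ from its edge.*
2. *If $bh-\kappa>f_*$, memory 1 is displayed on all of $\Omega$ at all sufficiently late times.*

*The same holds for memory 2, with $D^c$ in place of $D$ and $-h$ in place of $h$.*

Applying the theorem on both sides of a circle gives the friction law.

**Corollary.** *Assume (3), and let $D$ be a disk of radius $\rho N^{2/3}$ with $\rho$ fixed. With probability tending to one:*

- *if $bh-1/\rho>f_*$, memory 1 takes over $\Omega$;*
- *if $|bh-1/\rho|<f_*$, the wall stays forever within $\log^5N$ of its initial position;*
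- *if $bh-1/\rho<-f_*$, memory 2 takes over $\Omega$.*

Throughout, $N$ is large and $S=\lceil\log^2N\rceil$. Positive constants $c,C$ may depend on the fixed parameters but not on $N$ or $D$. The notation $\tilde O(Y)$ means at most $Y\log^CN$ in absolute value. An event is *typical* if its probability is at least $1-e^{-cS}$, so polynomially many such events can be imposed at once.

***Amplitude equations.—*** The first step reduces (2) to one scalar equation with a comparison principle. Put $\eta=\mu_1\mu_2$. For a distribution $\nu$, let $\|\nu\|_*$ be the supremum of $|\nu(\Theta)|$ over functions $\Theta$ supported in a unit square with $\|\Theta\|_{C^4}\le1$. A partition of unity gives, for every $j$,

$$
\|\Phi*(\nu\Theta)\|_{C^j}\le C_j\|\nu\|_*\|\Theta\|_{C^4}. \tag{4}
$$

**Lemma 1.** *A white noise $W$ on $\Omega$ can be coupled to the patterns so that, typically, every nonempty product $\pi$ of distinct patterns has $\|\pi\|_*=\tilde O(N^{-1/2})$, and*

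$$
\|W\|_*=\tilde O(1),\qquad\|\eta-N^{-1/2}W\|_*=\tilde O(N^{-3/4}).
$$

*Proof.* Choose $O(L^2)$ translates $\omega$ of a smooth cutoff supported in a square of side 4, such that on every unit square one of them equals 1. Expanding test functions in the Fourier modes $E_n$ of the larger square gives

$$
\|\nu\|_*\le C\max_\omega\sum_{n\in\mathbb Z^2}(1+|n|)^{-4}|\nu(\omega E_n)|.
$$

The $L^p$ norms of $\pi(\omega E_n)$ and $N^{-1/2}W(\omega E_n)$ are at most $C\sqrt{p/N}$.

Group the cells into rectangles with sides of order $N^{-1/4}$. By Tusnády's lemma [15], a sum of $m$ independent signs can be coupled to a standard normal $Y$ so that it differs from $\sqrt mY$ by at most $2+Y^2/4$. Use this, independently in each rectangle, to couple the integrals of $\eta$ and $N^{-1/2}W$. Their difference is $N^{-1}$ times a centred variable with a bounded exponential moment.

Replace $\omega E_n$ by a constant on each of the $O(N^{1/2})$ rectangles it meets. Testing $\eta-N^{-1/2}W$ on this approximation gives $L^p$ norm at most $CpN^{-3/4}$. The approximation error is at most $C(1+|n|)N^{-1/4}$ and contributes at most $C\sqrt p\,(1+|n|)N^{-3/4}$. Sum over $n$ and apply Markov's inequality with $p=S$. ∎

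The event of Lemma 1 is assumed from now on.

**Lemma 2.** *Uniformly in $D$ and $t$, one has $A_1+A_2=a+\tilde O(N^{-1/2})$ and $A_k=\tilde O(N^{-1/2})$ for $k\ge3$. The difference $Q=A_1-A_2$ satisfies*

$$
\partial_tQ=-Q+\mathcal TQ+\tilde O(N^{-1}),\qquad
\mathcal TQ=\Phi*\big[(1-\eta)g(Q)\big]+ahN^{-2/3}. \tag{5}
$$

*Proof.* Since $g$ is bounded, each spatial derivative of $A$ is bounded uniformly in time. Put $P=A_1+A_2$ and $\xi=\sum_{k\ge3}\mu_1\mu_kA_k$. Equation (2) gives

$$
\begin{aligned}
\partial_tP&=-P+\Phi*\big[(1+\eta)g(P+\xi)+hN^{-2/3}(1-\eta)g(Q+\xi)\big],\\
\partial_tQ&=-Q+\Phi*\big[(1-\eta)g(Q+\xi)+hN^{-2/3}(1+\eta)g(P+\xi)\big].
\end{aligned}
$$

Work up to the first time at which $|P-a|+\sum_{k\ge3}|A_k|$ reaches a small fixed constant.

For $k\ge3$, expand $\mu_kg(\mu\cdot A)$ in products of patterns, with coefficients smooth in $A$. By (4), the nonempty products contribute $\tilde O(N^{-1/2})$ to (2) in $C^4$. The remaining coefficient is the average over signs at fixed $A$. It vanishes at $A_k=0$, and its derivative in $A_k$ is the average of $g'(\mu\cdot A)$. For half of the sign choices $|\mu\cdot A|$ is close to $a$, so by (3) this derivative is bounded by a constant less than 1.

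Duhamel's formula now gives $A_k=\tilde O(N^{-1/2})$, first uniformly and then in $C^4$. Consequently $\partial_tP=-P+\Phi*g(P)+\tilde O(N^{-1/2})$, and $\chi<1$ gives $P-a=\tilde O(N^{-1/2})$. The small constant is therefore never reached.

Finally, expand $g(Q+\xi)=g(Q)+g'(Q)\xi+\tilde O(N^{-1})$. Since $(1-\eta)\xi=\sum_{k\ge3}(\mu_1\mu_k-\mu_2\mu_k)A_k$, the linear term contributes $\tilde O(N^{-1})$ by (4). The term containing $h$ equals $ahN^{-2/3}+\tilde O(N^{-7/6})$. ∎

The operator $\mathcal T$ preserves order because $1-\eta\ge0$. Call a continuous function $\underline Q$ a *subsolution* if $\mathcal T\underline Q\ge\underline Q+cN^{-2/3}$. At a first point of contact with $\underline Q$, (5) would give $\partial_tQ>0$. Hence $Q(t_0)\ge\underline Q$ implies

$$
Q(t)\ge\underline Q+\tfrac c2N^{-2/3}\big(1-e^{t_0-t}\big)\qquad(t\ge t_0). \tag{6}
$$

The constants $\pm a-N^{-2/5}$ are subsolutions. Together with the symmetric upper bound, this shows that $|Q|\le a+N^{-2/5}$ at all times.

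***Wall equation.—*** Let $\phi$ be the standard Gaussian density on $\mathbb R$. There is an odd increasing profile $U=\phi*g(U)$ with $U(\pm\infty)=\pm a$.

To construct it, note that on odd functions the map $v\mapsto\phi*g(v)$ preserves order on the positive half-line. Its iterates from $a\,\mathrm{sgn}(s)$ are nondecreasing functions and form a decreasing sequence on that half-line. They stay above $\epsilon se^{-s^2/2w^2}$, which the map increases when $w$ is large and $\epsilon$ is small. Their limit is $U$.

Put $G=g(U)$. For some $\chi'<1$ one has $0<U'\le\chi'\phi*U'+C\phi*\mathbf 1_{[-C,C]}$. Iteration shows that $U'$ decays exponentially, and then so do all higher derivatives. Define

$$
\sigma=\int U'G',\qquad b=\frac{4a^2}{\sigma},\qquad\psi=\frac{2GU'}{\sigma}. \tag{7}
$$

On bounded continuous functions let $\mathcal Pv=\phi*(g'(U)v)$ and $\Pi v=\sigma^{-1}\int vG'$. Then $\mathcal PU'=U'$, $\Pi\mathcal P=\Pi$ and $\Pi U'=1$.

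The operator $\mathcal P$ is a compact perturbation of convolution with $\chi\phi$, so its spectrum outside the disk of radius $\chi$ consists of isolated eigenvalues. If $v$ is an eigenfunction with eigenvalue of modulus at least 1, then $\Pi|v|\le\Pi|\mathcal Pv|\le\Pi\mathcal P|v|=\Pi|v|$. This forces $v$ to have constant phase, so $\Pi v\ne0$. The spectral radius on $\ker\Pi$ is thus less than 1, and

$$
\|\mathcal P^nv-(\Pi v)U'\|_\infty\le Ce^{-cn}\|v\|_\infty. \tag{8}
$$

The wall will be described by a curve $y=z(x)$. Given a white noise $\widetilde W$ in the variables $(x,y)$, put

$$
\mathcal W_x(x',y)=\int_x^{x'}\!\!\int\psi(y-y')\,\widetilde W(dx'',dy').
$$

This field and all its $y$-derivatives are continuous. For every Lipschitz curve $z$ define

$$
I_z(x,x')=\mathcal W_x(x',z(x'))-\int_x^{x'}\partial_y\mathcal W_x(x'',z(x''))\,z'(x'')\,dx''. \tag{9}
$$

The quantity $I_z$ is additive over intervals, and it is continuous under uniform convergence of curves with bounded slopes. For deterministic or adapted $z$, integration by parts identifies it with the stochastic integral of $\psi(z(x'')-y')$. Let $\zeta_z$ be its distributional derivative in the upper endpoint.

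The force on the curve under a load $f$ is $z''-\zeta_z+f$. A Lipschitz curve is called

$$
\text{an $f$-barrier if }\ z''-\zeta_z+f\le0,\qquad
\text{an $f$-runner if }\ z''-\zeta_z+f\ge0, \tag{10}
$$

in the sense of distributions.

To connect (10) with the network, take a circle in $\Omega$ of radius $R$ and designate one side for memory 1. Put $\kappa_N=N^{2/3}/R$ if this side is the inside and $\kappa_N=-N^{2/3}/R$ otherwise, and suppose $\kappa_N\to\kappa\neq0$. Let $y$ be the signed distance to the circle, negative on the designated side. Let $X$ be arclength on the circle and $x=N^{-1/3}X$.

Normalising $W$ by the square root of the Jacobian gives a white noise $\widetilde W$ in $(x,y)$ on $|y|<R/2$. Extend it independently to the whole cylinder, whose circumference $\Lambda$ is of order $N^{1/3}$. Curves periodic in $x$ are called *closed*.

**Lemma 3.** *Fix $f<bh-\kappa$. Typically, every closed $f$-runner $z$ with $|z|\le S^3$ and $|z'|\le S^4$ determines a subsolution $Q_z$, with a constant $c$ independent of $z$. The map $z\mapsto Q_z$ is continuous in the uniform norms. Moreover $|Q_z|\le a+\tilde O(N^{-1/2})$, and $Q_z$ is within $\tilde O(N^{-1/2})$ of $a$ on $\{y\le\min z-2S\}$ and of $-a$ on $\{y\ge\max z+2S\}$.*

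*Proof.* Lower $h$ until $bh-\kappa_N=f$. This lowers $\mathcal T$ by at least $cN^{-2/3}$, so it suffices to achieve $\mathcal TQ_z-Q_z\ge-\tilde O(N^{-3/4})$ for the new operator. Errors of size $e^{-cS}$ are omitted. In particular, $U$ is smoothly rounded off to equal $\pm a$ outside $[-S,S]$.

*The approximate wall.* Let $H$ be convolution with $\phi$ in $X$. Apply to $z$, as a function of $X$, the Fourier multiplier $(k^2/2)/(e^{k^2/2}-1)$, and call the result $Z$. The multiplier is a Schwartz function equal to 1 at the origin. Thus $Z-z$ and each $X$-derivative of $Z$ are $\tilde O(N^{-1/3})$. The multiplier was chosen so that

$$
HZ-Z=\tfrac12N^{-2/3}Hz''
$$

exactly, where primes on $z$ refer to $x$.

Put $s=Z(X)-y$ and $Q^0=U(s)$, extended by $\pm a$ away from the circle. Define

$$
F=\tfrac12N^{-2/3}H(z''-\zeta_z+f)\ge0,\qquad
\mathcal R=\mathcal TQ^0-Q^0-U'(s)F(X).
$$

With $\Pi$ acting on $s$ at fixed $X$, it is claimed that

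$$
\|\mathcal R\|_\infty=\tilde O(N^{-1/2}),\qquad\Pi\mathcal R=\tilde O(N^{-3/4}). \tag{11}
$$

A Gaussian step with tangential and normal components $\alpha,\beta$, both at most $\log N$, changes $s$ by

$$
-\beta+Z(X+\alpha)-Z(X)-\tfrac12\kappa_NN^{-2/3}\alpha^2+\tilde O(N^{-1}).
$$

Taylor expansion therefore gives

$$
\Phi*g(Q^0)-Q^0=\tfrac12N^{-2/3}(Hz''-\kappa_N)\,U'(s)+d(X)U''(s)+\tilde O(N^{-1}), \tag{12}
$$

with $d=\tilde O(N^{-2/3})$. Here $\Pi U''=0$ by parity. The constant term of $\mathcal T$ has projection $\tfrac12bhN^{-2/3}$.

It remains to treat $\Phi*(\eta\,g(Q^0))$, which is $\tilde O(N^{-1/2})$ by (4). Replacing $\eta$ by $N^{-1/2}W$ costs $\tilde O(N^{-3/4})$. Its projection is then $N^{-1/2}W$ tested against

$$
r'\mapsto\sigma^{-1}g(Q^0(r'))\int\Phi\big(r(X,s)-r'\big)G'(s)\,ds,
$$

where $r(X,s)$ is the point with coordinates $(X,s)$. This test function is negligible outside a region of size $\tilde O(1)$. In that region it equals $\tfrac12\phi(X-X')\psi(Z(X)-y')$ up to $\tilde O(N^{-1/3})$ in $C^4$, and the Jacobian of the coordinates $(X',y')$ is $1+\tilde O(N^{-2/3})$. Since $\|W\|_*=\tilde O(1)$, the projection equals $\tfrac12N^{-2/3}H\zeta$, evaluated for the constant curve of height $Z(X)$, up to $\tilde O(N^{-3/4})$.

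Typically $N^{1/6}\mathcal W_x(x',y)$ and its $y$-derivative are at most $S$ in absolute value whenever $|X-X'|\le1$ and $|y|\le S^4$. By (9), replacing the constant curve by $z$ then changes $N^{1/6}I(x,x')$ by at most $\tilde O(N^{-1/3})(1+|X-X'|)^2$. Integrating by parts against $\phi$ yields

$$
\Pi\big[\Phi*(\eta\,g(Q^0))\big]=\tfrac12N^{-2/3}H\zeta_z+\tilde O(N^{-3/4}). \tag{13}
$$

Both sides are $\tilde O(N^{-1/2})$. Equations (12) and (13) prove (11).

*The correction.* Let $\mathcal Lv=\Phi*(g'(Q^0)v)$ and $n_0=\lceil C\log N\rceil$ with $C$ large. For $n\le n_0$, Gaussian steps longer than $\log N$ can be discarded in $\mathcal L^n$, so $\mathcal L^n$ has range $O(S)$.

Away from the annulus $|s|\le S^2$ only the value $g'=\chi$ is encountered, and $|\mathcal L^n\mathcal R|\le\chi^n\|\mathcal R\|_\infty$. On $|s|\le2S^2$, a Gaussian step written in the coordinates $(X,s)$ is within $\tilde O(N^{-1/3})$, in total variation, of a standard Gaussian step. There $\mathcal L$ differs from $H\otimes\mathcal P$ by $\tilde O(N^{-1/3})$ in operator norm. The powers of $H\otimes\mathcal P$ are uniformly bounded, so the same estimate holds for the difference of the $n$-th powers. By (8) and (11),

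$$
\|\mathcal L^n\mathcal R\|_\infty\le e^{-cn}\,\tilde O(N^{-1/2})+\tilde O(N^{-3/4})\qquad(n\le n_0).
$$

Set $q=\sum_{n<n_0}\mathcal L^n\mathcal R$ and $Q_z=Q^0+q$. Then $\|q\|_\infty=\tilde O(N^{-1/2})$. Gaussian smoothing gives $\|q\|_{C^8}=\tilde O(1)$, so interpolation gives $\|q\|_{C^4}=\tilde O(N^{-1/4})$. By (4), $\mathcal TQ_z=\mathcal TQ^0+\mathcal Lq+\tilde O(N^{-3/4})$. Hence

$$
\mathcal TQ_z-Q_z=U'F+\mathcal L^{n_0}\mathcal R+\tilde O(N^{-3/4})\ge-\tilde O(N^{-3/4}).
$$

Every step of the construction is continuous in $z$. ∎

***Threshold.—*** The wall equation no longer contains $N$, and is first studied for $x\in\mathbb R$. Three elementary facts will be used.

- *Shear invariance.* For a deterministic locally Lipschitz function $\ell$, the processes $(I_{z+\ell})_z$, $(-I_{-z})_z$ and $(I_z)_z$ have the same covariance, and hence the same law. This is the statistical tilt symmetry of the pinning literature. Noise over disjoint $x$-intervals is independent.
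- *Splicing.* For a barrier, $z'-I_z+fx$ is nonincreasing, so one-sided slopes exist and jump only downwards. Two $f$-barriers can be joined at a common point if the slope does not jump upwards there. In particular, one may switch from one barrier to another at the first point where it reaches the other from below.
- *Free curves.* The stochastic equation $dz=p\,dx$, $dp=\int\psi(z-y)\widetilde W(dx,dy)$ has Lipschitz coefficients. Its solutions are $0$-barriers whose slope is a Brownian motion of variance $\|\psi\|_2^2$ per unit length.

The threshold is the fastest rate at which a barrier can increase its slope:

$$
\begin{aligned}
\Gamma_T&=\sup\big\{z'(T-):\ z\text{ a $0$-barrier on }[0,T],\ z(0)=0,\ z'(0+)\le0\big\},\\
f_*&=\sup_{T\in\mathbb N}\ \mathbb E\,\Gamma_T/T.
\end{aligned} \tag{14}
$$

Such suprema are measurable on the completed probability space, and nearly optimal curves can be selected measurably by the Jankov–von Neumann theorem.

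For a barrier on an interval, let $\operatorname{gain}$ be its terminal slope minus its initial slope, and let $\operatorname{osc}$ be the oscillation of its slope. Its *start* is the pair (initial height, initial slope). The first estimate is a path count in the spirit of [11,12].

**Lemma 4.** *(a) For $V\ge1$, let $m(V)$ be the supremum of $|I_z(x,x')|$ over $0\le x\le x'\le1$, $|z(0)|\le1$ and $|z'|\le V$. Then $\mathbb Ee^{4m(V)}\le e^{C\sqrt V}$.*

*(b) For $T\ge1$,*

$$
\mathbb E\sup\exp(2\operatorname{gain}+\operatorname{osc})\le e^{CT},
$$

*where the supremum is over $0$-barriers on intervals $[0,x]$, $x\le T$, starting in a given unit square.*

*Proof.* (a) The variances are bounded. The $L^2$ distance between two of these variables is at most $C$ times the uniform distance between the curves plus $C$ times the square root of the displacement of the endpoints. The metric entropy at scale $\epsilon\le1$ is therefore at most $CV/\epsilon$. Dudley's inequality gives $\mathbb Em(V)\le C\sqrt V$, and Gaussian concentration gives the claim [16].

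(b) Cut the interval into closed unit blocks, the last possibly shorter, and use right slopes at the cuts. On block $j$ let $o_j$ be the oscillation of the slope, $m_j$ the largest $|I_z|$ over subintervals, and $k_j\ge0$ the decrease of $z'-I_z$. Then $o_j\le m_j+k_j$ and $\sum k_j\le\sum m_j-\operatorname{gain}$. Consequently

$$
2\operatorname{gain}+\operatorname{osc}\le\sum_j(4m_j-o_j).
$$

Record the unit square containing the start of each block, and the integer $n_j=\lfloor o_j\rfloor+2$. Given these data for one block, the next square has at most $Cn_j^2$ possibilities. For a fixed record, shear invariance bounds the $m_j$ by independent copies of $m(n_j)$. Summing over records, each block contributes at most the finite factor $\sum_nCn^2e^{2-n+C\sqrt n}$. ∎

The next lemma treats the slope of a barrier as a random walk with positive drift. A lattice version of this idea appears in [10].

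**Lemma 5.** *One has $0<f_*<\infty$, and $\Gamma_T/T\to f_*$ in probability along the integers. For every $f<f_*$ there are a number $f'>f$ and a random $0$-barrier $\bar z$ on $[0,\infty)$ with $\bar z(0)=0$ such that, for every $\epsilon>0$,*

$$
\mathbb P\Big(\sup_{x\le n}|\bar z'(x)-f'x|>\epsilon n\Big)\le C_\epsilon e^{-c_\epsilon n}. \tag{15}
$$

*Proof.* For a curve admissible in (14),

$$
2z'(T-)+\sup|z'|\le2\operatorname{gain}+\operatorname{osc}-|z'(0+)|.
$$

Summing Lemma 4(b) over the possible starts gives

$$
\mathbb E\sup_z\exp\big(2z'(T-)+\sup|z'|\big)\le e^{CT}. \tag{16}
$$

In particular $f_*<\infty$.

For positivity, let $z_0,z_1$ be the free curves from height 0 with initial slopes $0$ and $-1$. Denote their slopes by $p_0,p_1$, so that $\Gamma_T\ge\max(p_0(T),p_1(T))$. If $f_*\le0$, then $\mathbb Ep_0(T)=0$ forces $p_0\ge p_1$ almost surely at all integers. The continuous martingale $p_0-p_1$ is then nonnegative everywhere, so it has finite total quadratic variation:

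$$
\int_0^\infty\|\psi(z_0(x)-\cdot)-\psi(z_1(x)-\cdot)\|_2^2\,dx<\infty.
$$

But $z_0-z_1$ is then positive and nondecreasing for $x>0$. Since $\psi$ is a nonzero $L^2$ function, the integrand is bounded away from zero for $x\ge1$. This contradiction shows $f_*>0$.

Given $f<f_*$, fix an integer $T$ with $\mathbb E\Gamma_T>fT$. Select a barrier within a small fixed error of the optimum, so that its mean terminal slope is $f'T$ with $f'>f$. This terminal slope is at least $p_0(T)-1$. By (16) and the Cauchy–Schwarz inequality, its largest absolute slope has a finite exponential moment.

Repeat the selection from the terminal height and slope, and continue. By splicing this produces a barrier $\bar z$. By shear invariance its pieces, measured from the incoming tangent lines, are independent and identically distributed. Cramér's bound gives (15).

Finally $\Gamma_n\ge\max(\bar z'(n-),p_0(n))$, and $f'$ can be taken arbitrarily close to $f_*$. Hence $(f_*-\Gamma_n/n)_+\to0$ in $L^1$. Since $\mathbb E\Gamma_n/n\le f_*$, it follows that $\Gamma_n/n\to f_*$ in $L^1$. ∎

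Sharpness requires that no barrier does better than $f_*$, even with a favourable start. The reason is that a slightly steeper free curve catches up with all barriers from a large window of starts.

**Lemma 6.** *Let $f>f_*$. There are $c,C$ such that, for all integers $n\ge1$ and all $t\ge0$, the probability that some $f$-barrier on $[0,n]$ starting in a given unit square has $\operatorname{gain}\ge t-cn$ is at most $Ce^{-ct}$.*

*Proof.* Adding $fx^2/2$ turns $f$-barriers into $0$-barriers for a sheared noise, and adds $fn$ to the gain. It therefore suffices to prove, for $0$-barriers and for some $\theta>0$ and $\tilde f<f$, that

$$
\mathbb E\sup e^{\theta\operatorname{gain}}\le Ce^{\theta\tilde fn}. \tag{17}
$$

Fix $0<\delta\le1/2$ and let $T$ be a large integer. Tile the plane of starts by translates of the window $[0,\delta^2T^2]\times[0,\delta T]$. For this window let

$$
Y=T^{-1}\sup(\operatorname{gain}+\delta\operatorname{osc}),
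$$

the supremum being over $0$-barriers on $[0,T]$ starting in it. All windows give the same law.

The window meets at most $T^3$ unit squares. By Lemma 4(b), with probability tending to one as $T\to\infty$, all these barriers satisfy $2\operatorname{gain}+\operatorname{osc}\le C_1T$ and have slope at most $(1+C_1)\delta T$ on $[0,\delta T]$. Here $C_1$ does not depend on $\delta$. Their heights at $\delta T$ are then at most $(2+C_1)\delta^2T^2$.

Launch a free curve from height $-1$ with slope $(4+C_1)\delta T$. With probability tending to one its height at $\delta T$ exceeds $(3+C_1)\delta^2T^2$, so it can be spliced onto every one of these barriers. Their terminal slopes are therefore at most $(4+C_1)\delta T$ plus a single sheared copy of $\Gamma_T$. Lemma 5 and the identity

$$
\operatorname{gain}+\delta\operatorname{osc}=(1-2\delta)\operatorname{gain}+\delta(2\operatorname{gain}+\operatorname{osc})
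$$

give $\mathbb P(Y>f_*+C_2\delta)\to0$, with $C_2$ independent of $\delta$.

Lemma 4(b) also gives $\mathbb Ee^{2TY}\le T^3e^{CT}$. Thus $e^{\lambda Y}$ is uniformly integrable as $T\to\infty$ for each fixed $\lambda>0$, and for large $T$,

$$
\mathbb Ee^{\lambda Y}\le2e^{\lambda(f_*+C_2\delta)}.
$$

Now cut $[0,n]$ into $\lfloor n/T\rfloor$ blocks of length $T$ and a remainder. Let $d_j\ge0$ be the downward jump of the slope at the end of block $j$, and put $o_j=\lfloor(\operatorname{osc}_j+d_j)/T\rfloor$. The block and its jump contribute at most $T(Y_j-\delta o_j)$ to the gain, where $Y_j$ belongs to the window in which the block starts. Given that window and $o_j$, the next window has at most $C\delta^{-3}(1+o_j)^2$ possibilities.

For fixed windows the $Y_j$ are independent. The remainder contributes a bounded factor by Lemma 4(b). Summing over windows gives

$$
\mathbb E\sup e^{\lambda\operatorname{gain}/T}\le C'\Big[C\delta^{-3}e^{\lambda(f_*+C_2\delta)}\sum_{o\ge0}(1+o)^2e^{-\lambda\delta o}\Big]^{\lfloor n/T\rfloor}.
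$$

Choose $\delta$ so that $\tilde f=f_*+(C_2+1)\delta<f$. Then choose $\lambda$ so large that the bracket is at most $e^{\lambda\tilde f}$, and finally choose $T$. This proves (17) with $\theta=\lambda/T$. ∎

These estimates are now applied on the cylinder of circumference $\Lambda\asymp N^{1/3}$. Part (a) joins local barriers, as in [9]. Part (b) is a form of Perron's method.

**Lemma 7.** *(a) If $f>-f_*$, there is typically a closed $f$-runner $z_0$ with $|z_0|\le C_0S^2$ and $|z_0'|\le C_0S$.*

*(b) If $f>f_*$, then typically $z_0$ lies in a set of closed $f$-runners that is connected in the uniform norm, satisfies $|z|\le S^3$ and $|z'|\le S^4$, and contains a curve with $\min z\ge S^3-CS^2$.*

*Proof.* (a) By reflection it suffices to find a closed $(-f)$-barrier. Take $f'>-f$ from Lemma 5 and put $e=f'+f>0$. Choose equally spaced points $x_j$ around the cylinder, with spacing $S'\in[S,2S]$.

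By (15) and shear invariance, there is typically a $(-f)$-barrier $\bar z_j$ on each $[x_{j-1},x_{j+1}]$ that has slopes $O(S)$ and stays within $eS'^2/8$ of the parabola $e(x-x_j)^2/2$. Then $\bar z_j<\bar z_{j+1}$ at $x_j$, and the reverse holds at $x_{j+1}$. Splice them at their first crossing, for every $j$.

(b) By Lemmas 4(a) and 6 and a union bound, the following two statements are typical.

- (E1) For every $V\ge1$, curves with $|z|\le S^3$ and $|z'|\le V$ have $|I_z|\le C\sqrt V+S$ on all intervals of length at most 1.
- (E2) Every $f$-barrier on an integer interval of length $n\le\Lambda/2$ in $[0,2\Lambda]$, with start in $[-N,N]^2$, has $\operatorname{gain}\le S-cn$.

Let $\mathcal K$ be the set of all closed $f$-runners with $|z|\le S^3$. Suppose a member has Lipschitz constant $V\ge1$. By (E1), a slope of at least $V/2$ stays above $V/2-f-C\sqrt V-S$ over the next unit interval. A slope of at most $-V/2$ persists in the same way over the preceding unit interval. Since $|z|\le S^3$, this forces $V\le CS^3$. Thus $\mathcal K$ is compact. Let $z$ maximise $\int z$ over the connected component of $z_0$ in $\mathcal K$.

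The nonnegative measure $\nu=z''-\zeta_z+f$ vanishes on $\{z<S^3\}$. Otherwise, centre a short interval $J\subset\{z<S^3\}$ at a point of its support. Let $\nu_0$ be its restriction to the middle third of $J$, with mass $m>0$. For small $\tau\ge0$ consider

$$
v''=\zeta_{z+v}-\zeta_z-\tau\nu_0\ \text{ in }J,\qquad v=0\ \text{ on }\partial J.
$$

Integrating twice puts this in the form $v=\tau v_0+\Psi(v)$, where $v_0''=-\nu_0$, both terms vanish on $\partial J$, and $\Psi(0)=0$. The Green function of $J$ gives $|v_0'|\le m$ and $v_0\ge\frac m3\operatorname{dist}(\cdot,\partial J)$.

By (9), if $J$ is short enough, $\Psi$ contracts the Lipschitz norm by a factor $1/10$ on its unit ball. There is thus a solution $v_\tau$, continuous in $\tau$ and zero at $\tau=0$, with $|\Psi(v_\tau)|\le\frac{\tau m}9\operatorname{dist}(\cdot,\partial J)$. For $\tau>0$ it is positive inside $J$. Extending it by zero creates only upward jumps of slope, so $z+v_\tau\in\mathcal K$ for small $\tau$. This contradicts maximality.

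Hence $z$ is an $f$-barrier on $\{z<S^3\}$. By (E2) and the slope bound, each component of this set is shorter than $\Lambda/2$. Put $V=\max(1,\sup|z'|)$. For $x<x'$ in one component, (E2) between integers and (E1) at the two ends give

$$
z'(x')-z'(x)\le C(S+\sqrt V)-c(x'-x).
$$

The slope is at most 0 at the left end of the component and at least 0 at its right end. So both $|z'|$ and the length of the component are at most $C(S+\sqrt V)$. Outside these components $z'=0$ almost everywhere. It follows that $V\le CS$, that each component has length at most $CS$, and that $z\ge S^3-CS^2$. ∎

***Pattern dynamics.—*** The pieces can now be assembled.

*Proof of the Theorem.* Choose $f\in(-f_*,bh-\kappa)$, and in case 2 also $f>f_*$. Put $w=(C_0+2)S^2$. Consider the circles centred on a square grid of mesh between $1/2$ and $1$, with radius $N^{2/3}/|\kappa|-2w\operatorname{sgn}\kappa$. Designate their insides for memory 1 if $\kappa>0$, and their outsides otherwise. Typically Lemmas 3 and 7 hold for all of them.

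Call a circle *occupied* at time $t_0$ if $Q(t_0)\ge a-N^{-2/5}$ on $\{y\le w\}$. The first claim is that for such a circle $Q\ge Q_{z_0}$ from time $t_0+S$ onwards.

Since $a-N^{-2/5}$ is a subsolution, $v=(a-N^{-2/5}-Q)_+$ satisfies $\partial_tv\le2\gamma\,\Phi*v$. It vanishes on $\{y\le w\}$ at time $t_0$. Exponential moments of $\Phi$ then give $v\le Ce^{CS-cS^2}$ on $\{y\le w-S^2\}$ for a time $S$. In particular

$$
Q\ge a-2N^{-2/5}\quad\text{on }\{y\le w-S^2\},\qquad t_0\le t\le t_0+S. \tag{18}
$$

Outside this set $Q_{z_0}=-a+o(1)$. During this time interval, wherever $Q<Q_{z_0}$, both functions are therefore within $o(1)$ of the same value $\pm a$. There $g'=\chi+o(1)$, and everywhere $\Phi*(1-\eta)=1+o(1)$. While $d(t)=\max_\Omega(Q_{z_0}-Q)$ is positive, (5) gives

$$
d'\le-\tfrac12(1-\chi)\,d-cN^{-2/3}.
$$

So $d$ reaches zero within time $O(\log N)$, and (6) proves the claim.

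The claim, (18) and Lemma 3 show that $Q\ge a-2N^{-2/5}$ on $\{y\le-w\}$ for all $t\ge t_0$. By Lemma 2, memory 1 is displayed there. The grid circle whose centre is closest to that of $\partial B$ lies inside $B$ at depth between $2w-1$ and $2w+1$, so it is occupied at time 0. Since $3w+1\le\log^5N$, this proves statement 1.

For statement 2, take an occupied circle and the connected set of runners from Lemma 7(b). Consider those runners $z$ for which $Q\ge Q_z$ at all sufficiently late times. They include $z_0$. By (6), for each of them $Q$ eventually exceeds $Q_z$ by a positive margin independent of $z$. Since $z\mapsto Q_z$ is continuous, they form an open and closed subset, and hence the whole set.

It follows that $Q\ge a-N^{-2/5}$ on $\{y\le S^3/2\}$ at all late times. Since $S^3/2>w+1$, the circles centred at neighbouring grid points become occupied. By induction every grid circle does. Their finitely many sets $\{y\le S^3/2\}$ cover $\Omega$, which proves statement 2.

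Exchanging the labels 1 and 2 gives the statements for memory 2. ∎

The theorem applies to more than single disks. If $b|h|<f_*$, fix $\rho>1/(f_*-b|h|)$. Then every partition in which both $D$ and $D^c$ are unions of disks of radius $\rho N^{2/3}$ is frozen, up to a rim of width $\log^5N$. Placing or omitting an island at each point of a coarse grid gives at least $2^{cL^2N^{-4/3}}$ arrangements that the same network retains forever.

If instead $bh>f_*$, any domain of memory 1 that contains a disk of radius $\rho N^{2/3}$, with fixed $\rho>1/(bh-f_*)$, takes over. For equal strengths, a patch of any shape is erased if it fits in a disk of radius $\rho N^{2/3}$ with fixed $\rho<1/f_*$.

***Conclusions.—*** In the planar field (1), under condition (3), coexistence and invasion are separated by a sharp threshold. The smallest lasting circular island of an equally strong memory has radius asymptotic to $N^{2/3}/f_*$. A stronger memory needs a difference in strength $\lambda_1-\lambda_2$ asymptotic to $(2f_*/b)N^{-2/3}$ to move a flat wall. One constant thus sets the largest circular error that the network repairs, the finest circular domain that it retains, and the smallest difference in strength that it resolves. The constant comes from fluctuations of the pattern overlap that averaged amplitude equations discard.

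The constant $f_*$ is characterised by (14) but not evaluated. The behaviour exactly at the threshold and the speed above it are not determined. The proof uses the Gaussian kernel, a fixed number of patterns, and two active memories. Junctions of three memories, loads growing with $N$, and walls in three dimensions are not treated.
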